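\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\trel}{\tau_{\rm rel}}
\newcommand{\tmix}{\tau_{\rm mix}}
\newcommand{\cL}{\mathcal{L}}

\title{Sharp relaxation time of coordinatewise Metropolis--Hastings for the sparse Lasso at every temperature, under restricted isometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
We consider the Gibbs measure at temperature $T$ of the objective $\|x\|_1+\|Ax-y\|^2/2t$, with $p$ unknowns and $n<p$ measurements, and the Metropolis--Hastings algorithm which redraws one random coordinate from its conditional law. We assume that $A$ has restricted isometry of order $k\gtrsim n/\log(ep/n)$ and satisfies two conditions on its rows. Gaussian matrices with $2n\le p\le e^{cn}$ qualify with high probability. The data are the image of a $ck$-sparse vector of arbitrary amplitude, plus an error of norm at most $c(t+pT/n)\sqrt k$. For every $T>0$ we prove that the Poincar\'e constant is $O(T(t+pT/n))$ and that the relaxation time is $O(p(1+pT/(nt)))$. Both orders are exact when the sparse vector has a large enough coordinate. We also bound the mixing time from every starting point. From a minimizer it has exact order $p\log p$ for $e^{-p}kt\le T\le kt/p$.

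\medskip
\noindent{\bf Keywords.} Bayesian Lasso. Gibbs sampler. Poincar\'e inequality. Mixing time. Simulated annealing.

\section{Sampling around the penalized least squares estimate}

Fix an $n\times p$ matrix $A$ with $p>n$, a vector $y\in\R^n$ and $t>0$. Put
\[
F(x)=\|x\|_1+\frac{\|Ax-y\|^2}{2t},\qquad m=\min F,\qquad P_T(dx)\propto e^{-F(x)/T}dx,
\]
and let $X_T$ have law $P_T$. A minimizer $\hat x$ of $F$ is a penalized least squares estimate (PLSE). The measure $P_T$ is also the Bayesian Lasso posterior \cite{PC} with noise variance $tT$ and Laplace prior of scale $T$.

Dermoune, Ounaissi and Rahmania \cite{DOR} described $X_T$ when $(A,y,t)$ is fixed and $T\to0$. Let $\xi=A^*(y-A\hat x)/t$. If the columns of $A$ with $|\xi_i|=1$ are linearly independent, the corresponding coordinates oscillate at the scale $\sqrt T$ and the others at the scale $T$. They used this limit, in dimension one, to tune the proposal and the temperature of a Metropolis--Hastings algorithm and to compare it numerically with simulated annealing. The underlying question is how many steps such algorithms need when $p>n$ is large, and how this number depends on $T$.

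We study the algorithm which picks an index $i$ uniformly and proposes a new $x_i$ from its conditional law given the other coordinates $x_{-i}$. This law is a one dimensional Gibbs measure of the kind treated in \cite[Section 3]{DOR}, and the proposal is always accepted. The algorithm is the random scan version of the Gibbs sampler of Hans \cite{Hans}. One step costs $O(n)$ operations and one draw from a mixture of two truncated Gaussians. Its relaxation time, the inverse of its spectral gap, is
\[
\trel=\sup_f\frac{p\,\Var_{P_T}f}{\sum_{i}\E_{P_T}\Var(f\,|\,x_{-i})}.
\]
The mixing time $\tmix(x,\varepsilon)$ is the number of steps it needs, from the point $x$, to come within $\varepsilon$ of $P_T$ in total variation. The Poincar\'e constant $C_P(\nu)$ is the best constant in $\Var_\nu f\le C_P(\nu)\,\E_\nu\|\nabla f\|^2$.

\medskip
\noindent{\bf Standing assumption.} There are $L\ge1$ and an integer $k$ with $\frac{n}{L\log(ep/n)}\le k\le n$ such that
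\begin{itemize}
\item[(R1)] $L^{-1}\|v\|\le\|Av\|\le L\|v\|$ for every $v$ with at most $k$ nonzero coordinates;
\item[(R2)] $L^{-1}\sqrt{p/n}\,\|r\|\le\|A^*r\|\le L\sqrt{p/n}\,\|r\|$ for every $r\in\R^n$;
\item[(R3)] each basis vector $e_i$ is at distance at least $1/L$ from the range of $A^*$.
\end{itemize}
If $2n\le p\le e^{cn}$, a matrix with independent $N(0,1/n)$ entries satisfies this with a universal $L$, with probability at least $1-Ce^{-cn}$. Indeed (R1) and (R2) follow from the singular value bounds of \cite{DS} and a union bound, and the squared distance in (R3) has the law Beta$(\frac{p-n}2,\frac n2)$.

Write $t_T=t+pT/n$. Suppose that $y=Ax^0+w$, where $x^0$ has at most $ck$ nonzero coordinates and $\|w\|\le c\,t_T\sqrt k$. We prove that, whatever the temperature,
\begin{equation}\label{main}
C_P(P_T)\le C\,T\,t_T,\qquad \trel\le C\,p\Big(1+\frac{pT}{nt}\Big),
\end{equation}
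with $c,C$ depending only on $L$. Both orders are attained when $x^0$ has a large enough coordinate. In that case cooling speeds the algorithm up until $T\approx nt/p$, and below this temperature the relaxation time stays of order $p$. For the same data, and $e^{-p}kt\le T\le kt/p$, we show that $\tmix(\hat x,1/4)$ has exact order $p\log p$.

The difficulty is that, since $p>n$, the function $F$ is locally affine in $p-n$ directions around almost every point. The optimal bounds for the Gibbs sampler of Ascolani, Lavenant and Zanella \cite{ALZ} allow an $\ell^1$ term but need strong convexity. For $y=0$ and any $A$, Barthe and Klartag \cite{BK} proved $C_P(P_T)\le CT^2\log p$, using symmetry. Cattiaux and Guillin \cite{CG} obtained perturbation bounds without symmetry. For the data augmentation sampler of \cite{PC}, Lee and Zhang \cite{LZ} obtained a mixing time of order $p^2(n+p)^3$, up to logarithms, at a fixed penalty, and Cui and Qin \cite{CQ} treated other likelihoods. These two works do not need restricted isometry. Liu and Tong \cite{LT} bound Metropolis gaps for nonsmooth targets under isoperimetric assumptions. Wang, Chen and Chewi \cite{WCC} study low temperature measures with a mode on the boundary, after truncation to a good set. We know of no earlier result giving the exact order of the relaxation time in both $p$ and $T$ when $p>n$. In optimization, the fact that restricted eigenvalues can replace strong convexity is due to Agarwal, Negahban and Wainwright \cite{ANW}.

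Section 2 proves the Poincar\'e inequality. The missing curvature is taken from the kinks of $\|x\|_1$, which we reach along lines contained in the kernel of $A$. The use of one dimensional inequalities inside Bochner's formula goes back to Helffer, see \cite{Ledoux,BC}. Section 3 checks our hypothesis for sparse signals and shows that it survives Gaussian tilts. Section 4 obtains the relaxation and mixing times, using \cite{ALZ} and a Gaussian decomposition in the spirit of \cite{BB,CE}. Section 5 returns to the proposal, the temperature and simulated annealing.

\section{Oscillation of the Gibbs measures at every temperature}

We begin with the hypothesis on the data. Integration by parts gives
\[
\xi^T:=\E\,\sgn(X_T)=A^*(y-A\,\E X_T)/t,
\]
which is the positive temperature analogue of $\xi$. For $\gamma\in(0,1)$ we consider the condition
\begin{equation}\tag{N$_\gamma$}
\#\{i:\ |\xi^T_i|>1-\gamma\}\le(1-\gamma)k .
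\end{equation}
Together with (R1), it is a quantitative form of the linear independence assumed in \cite{DOR}. It is verified in Proposition \ref{verify}. Unless stated otherwise, $c,C$ are positive constants depending only on $L$ and $\gamma$.

In the proofs of Sections 2--4 we measure $x$ and $y$ in units of $\sqrt{tT}$. Then $P_T$ becomes
\[
\pi(dx)\propto e^{-\lambda\|x\|_1-\|Ax-y\|^2/2}dx,\qquad\lambda=\sqrt{t/T}.
\]
We put
\[
\alpha=\frac np,\qquad K=1+\frac1{\alpha\lambda^2}=1+\frac{pT}{nt},
\]
so that $t_T$ becomes $\lambda K$.

We need a slightly larger class of measures. A probability measure $\nu\propto e^{-V}$ is \emph{admissible} if
\[
V(x)=\sum_i\lambda_i|x_i|+\tfrac12\langle Qx,x\rangle-\langle b,x\rangle,\qquad Q=A^*A+sI,
\]
with $b\in\R^p$, $0\le\lambda_i\le\lambda$ and $0\le s\le1/K$. In particular $s\le\alpha\lambda^2$. We denote by $\Sigma$ its covariance and by $q_i$ the density of $x_i$. Its \emph{field} is $h=b-Q\,\E x$. Since $\E\nabla V=0$, we have $h_i=\lambda_i\E\sgn x_i$. We set
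\[
J_\gamma(\nu)=\{i:\ \lambda_i<\lambda\ \text{ or }\ |h_i|>(1-\gamma)\lambda\}.
\]
Thus (N$_\gamma$) says that $|J_\gamma(\pi)|\le(1-\gamma)k$.

Let $\Pi$ be the orthogonal projection on the range of $A^*$. Conditions (R1) and (R2) give $\Pi_{ii}\le L^4\alpha$, hence $|\Pi_{ij}|\le L^4\alpha$, and (R3) gives $1-\Pi_{ii}\ge L^{-2}$. So the vector $v^i=(I-\Pi)e_i/(1-\Pi_{ii})$ satisfies
\begin{equation}\label{vi}
Av^i=0,\quad v^i_i=1,\quad\|v^i\|\le L,\quad\sum_{j\ne i}(v^i_j)^2\le L^6\alpha,\quad\max_{j\ne i}|v^i_j|\le L^6\alpha .
\end{equation}
Let $\cL_i$ be the $\sigma$-field generated by $x-x_iv^i$, that is, by the line through $x$ with direction $v^i$. Given $\cL_i$, the coordinate $x_i$ has the density
\[
\rho_i(u)\propto\exp\big(-V(x+(u-x_i)v^i)\big).
\]

We use Pr\'ekopa's theorem and the following known facts.
\begin{itemize}
\item[(F1)] If $\nu\propto e^{-V}$ and $V-\frac12\langle Qx,x\rangle$ is convex with $Q>0$, then $\Cov(\nu)\le Q^{-1}$ (Brascamp--Lieb). If $Q=sI$, then $\nu$ satisfies the logarithmic Sobolev inequality ${\rm Ent}_\nu f\le\frac1{2s}\E_\nu\|\nabla f\|^2/f$, and $\|\E_\mu x-\E_\nu x\|^2\le\frac2s\KL(\mu|\nu)$ for all $\mu$. Here $V$ may be infinite outside a ball. See \cite{BGL}.
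\item[(F2)] A log-concave density on $\R^j$, $j\le2$, with covariance at least $a^2I$ is bounded by a universal multiple of $a^{-j}$ \cite{LV}.
\item[(F3)] There is a universal $C_0\ge1$ such that every log-concave $\nu$ satisfies $C_P(\nu)\le C_0\sup\Var_\nu f<\infty$, the supremum being over $1$-Lipschitz $f$ (E.~Milman \cite{Milman}).
\end{itemize}

The main estimate rests on three lemmas.

\begin{lemma}\label{oned}
Let $\rho$ be a positive log-concave probability density on $\R$.

1) For $a\in\R$ and $g$ Lipschitz, $\int(g-g(a))^2\rho\le4\rho(a)^{-2}\int g'^2\rho$.

2) If $\rho(u)e^{\lambda|u|}$ is log-concave, then $\rho(0)\ge\frac\lambda2\big(1-|\int\sgn(u)\rho(u)du|\big)$.
\end{lemma}

\noindent{\bf Proof.} 1) The function $u\mapsto\rho(u)^{-1}\int_u^\infty\rho$ is nonincreasing, so it is at most $1/\rho(a)$ for $u\ge a$. Integration by parts gives
\[
\int_a^\infty(g-g(a))^2\rho\le\frac2{\rho(a)}\int_a^\infty|g-g(a)|\,|g'|\,\rho .
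\]
The same holds on $(-\infty,a]$, and we apply Cauchy--Schwarz.

2) On at least one of the two half-lines, $\rho(u)\le\rho(0)e^{-\lambda|u|}$. This half-line has mass at most $\rho(0)/\lambda$, and at least $\frac12(1-|\int\sgn(u)\rho(u)du|)$. \qed

\medskip
By Pr\'ekopa's theorem both parts apply to $q_i$ when $\lambda_i=\lambda$. Hence
\begin{equation}\label{small}
\E x_i^2\le\frac{16}{\gamma^2\lambda^2}\qquad\text{for }i\notin J_\gamma(\nu).
\end{equation}

\begin{lemma}\label{dens}
Let $\nu$ be admissible, $D={\rm diag}(2\lambda_iq_i(0))$ and $\eta(x)=(\lambda_i\sgn x_i)_i$.

1) We have $\Cov(\nabla V)=Q+D$, $A\Sigma A^*\le I$, $\Cov(\eta)\le D$, and
\begin{equation}\label{CR}
\langle v,a\rangle^2\le\langle(Q+D)v,v\rangle\,\langle\Sigma a,a\rangle\qquad(v,a\in\R^p).
\end{equation}

2) We have $q_i\le C\lambda$ for all $i$, and so $D\le C\lambda^2I$. If $\alpha\le1/(4L^4)$, every pair of distinct coordinates has a density bounded by $C\lambda^2$.
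\end{lemma}

\noindent{\bf Proof.} 1) Integration by parts gives $\Cov(\nabla V,x)=I$ and $\Cov(\nabla V,\eta)=D$. As $\nabla V=\eta+Qx-b$, we get $\Cov(\nabla V)=Q+D$, and (\ref{CR}) is Cauchy--Schwarz. By (F1), with a limit if $s=0$, we have $A\Sigma A^*\le I$ and $Q\Sigma Q\le Q$. Therefore
\[
\Cov(\eta)=\Cov(\nabla V-Qx)=D-Q+Q\Sigma Q\le D.
\]

2) Let $d=\max_iD_{ii}$. Taking $v=(I-\Pi)a$ in (\ref{CR}) gives $\Sigma\ge(I-\Pi)/(\lambda^2+d)$. By (R3) and (F2), $q_i\le C\sqrt{\lambda^2+d}$. Hence $d\le C\lambda\sqrt{\lambda^2+d}$, and $d\le C\lambda^2$. If $\alpha\le1/(4L^4)$, the $2\times2$ principal submatrices of $I-\Pi$ are at least $I/2$, and (F2) applies to pairs. \qed

\medskip
The next lemma says that, for $i\notin J_\gamma(\nu)$, most lines with direction $v^i$ carry substantial density at the kink $x_i=0$. The quadratic loss is constant on these lines, which is why the estimate is uniform in the temperature.

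\begin{lemma}\label{kink}
For every $\beta>0$ there is $\omega=\omega(L,\gamma,\beta)>0$ such that, for every admissible $\nu$ and every $i\notin J_\gamma(\nu)$,
\[
\nu\big(\rho_i(0)<\omega\lambda\big)\le\beta k/p .
\]
\end{lemma}

\noindent{\bf Proof.} Write $v=v^i$. The function $W(x)=V(x)-\lambda|x_i|$ is convex. For $\theta\in\R$ put
\[
B_\theta(x)=W(x+\theta v/\lambda)-W(x)-\tfrac\theta\lambda\,\partial_vW(x).
\]
Since $Av=0$ and $s\le\alpha\lambda^2$,
\[
0\le B_\theta\le\tfrac12L^2\theta^2\alpha+2\sum_{j\ne i}|\theta v_j|\,1_{[\lambda|x_j|\le|\theta v_j|]}.
\]
Lemma \ref{dens} and (\ref{vi}) give $\E B_\theta\le C\theta^2$. If $\alpha\le1/(4L^4)$ and $|\theta|\ge1$, they also give
\begin{equation}\label{B2}
\E B_\theta^2\le C\theta^4\alpha^2+C|\theta|^3\sum_{j\ne i}|v_j|^3+C\theta^4\Big(\sum_{j\ne i}v_j^2\Big)^2\le C\theta^4\alpha^2 .
\end{equation}
We separate two cases, with a threshold $\alpha_0=\alpha_0(L,\gamma,\beta)\le1/(4L^4)$ chosen in the first one.

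\smallskip
a) The case $\alpha\le\alpha_0$. Let $\Xi=\E[\sgn x_i\,|\,\cL_i]$, so that $|\E\Xi|\le1-\gamma$. The function
\[
\psi(\theta)=\log\E\,e^{W(x)-W(x+\theta v/\lambda)}=\log\E\,e^{\lambda|x_i|-|\lambda x_i-\theta|}
\]
is concave by Pr\'ekopa's theorem. The second expression comes from translating $x$, and it shows that $\psi'(0)=\E\Xi$. Thus $\psi(\theta)\le\theta\,\E\Xi$. On each line $\E[\partial_vV|\cL_i]=0$, that is, $\E[\partial_vW|\cL_i]=-\lambda\Xi$. The conditional Jensen inequality now gives
\[
\E\exp\big(\theta(\Xi-\E\Xi)-\E[B_\theta|\cL_i]\big)\le1 .
\]
If $\theta(\Xi-\E\Xi)>\gamma|\theta|/2$, then either this exponent or $\E[B_\theta|\cL_i]$ exceeds $\gamma|\theta|/4$. We take $\theta=\pm\alpha^{-1/4}$ and use Markov's inequality and (\ref{B2}):
\[
\nu\big(|\Xi-\E\Xi|>\gamma/2\big)\le2e^{-\gamma|\theta|/4}+C\theta^2\alpha^2\le C\alpha^{3/2}.
\]
Since $k/p\ge\alpha/(L\log(e/\alpha))$, this is at most $\beta k/p$ when $\alpha_0$ is small enough. Outside this event $|\Xi|\le1-\gamma/2$, and Lemma \ref{oned} gives $\rho_i(0)\ge\gamma\lambda/4$.

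\smallskip
b) The case $\alpha>\alpha_0$. Now $\beta k/p$ is bounded below in terms of $L,\gamma,\beta$. For $\theta\ge1$ consider
\[
E_1=[\lambda|x_i|\le\theta],\quad E_2=[\rho_i(x_i)\ge\lambda/\theta^2],\quad E_3=\big[\max_\pm V(x\pm\theta v/\lambda)\le V(x)+\theta^3\big].
\]
By (\ref{small}), $\nu(E_1^c)\le C/\theta$. Integrating $\rho_i$ on each line gives $\nu(E_1\setminus E_2)\le2/\theta$. Next,
\[
V(x\pm\theta v/\lambda)-V(x)\le\tfrac\theta\lambda|\partial_vV(x)|+B_{\pm\theta}(x)+2\theta .
\]
Since $\E(\partial_vV)^2=\langle(Q+D)v,v\rangle\le C\lambda^2$, the right side has mean at most $C\theta^2$, and $\nu(E_3^c)\le C/\theta$. Fix $\theta$ so large that $E_1\cap E_2\cap E_3$ fails with probability at most $\beta k/p$. On this intersection the point $x-x_iv$ lies between the two points $x\pm\theta v/\lambda$. By convexity,
\[
\rho_i(0)=\rho_i(x_i)\,e^{V(x)-V(x-x_iv)}\ge\lambda\theta^{-2}e^{-\theta^3}. \tag*{\qed}
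\]

\begin{prop}\label{poinc}
If $\nu$ is admissible and $|J_\gamma(\nu)|\le(1-\gamma)k$, then $C_P(\nu)\le CK$.
\end{prop}

\noindent{\bf Proof.} Put $J=J_\gamma(\nu)$, and take $\omega$ from Lemma \ref{kink} with $\beta=\gamma/(8C_0)$. By Markov's inequality, with probability at least $1-1/(8C_0)$ there are at most $\gamma k$ indices $i\notin J$ with $\rho_i(0)<\omega\lambda$.

Let $\phi$ be a smooth convex function with $|\phi(u)-|u||\le\delta$, such that $\phi''$ is supported in $[-\delta,\delta]$ and has integral $2$. Replacing each $|x_j|$ by $\phi(x_j)$ defines $\tilde V$, $\tilde\nu$ and $\tilde\rho_i$. The ratios $\tilde\nu/\nu$ and $\tilde\rho_i/\rho_i$ tend to $1$ uniformly as $\delta\to0$. So it is enough to bound $C_P(\tilde\nu)$ for small $\delta$. Moreover $r_i=\min_{|u|\le\delta}\tilde\rho_i(u)$ tends to $\rho_i(0)$ on every line. Put
\[
U(x)=J\cup\{i:\ r_i<\omega\lambda/2\},\qquad\Omega=[\,|U(x)|\le k\,].
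\]
For small $\delta$ we have $\tilde\nu(\Omega^c)\le1/(4C_0)$. In the rest of the proof expectations refer to $\tilde\nu$.

Let $\mathcal A=\Delta-\langle\nabla\tilde V,\nabla\rangle$, $u\in C_c^\infty(\R^p)$ and $g=\nabla u$. Bochner's formula gives
\begin{equation}\label{boch}
\E(\mathcal Au)^2=\sum_i\E\|\nabla g_i\|^2+\E\langle\nabla^2\tilde Vg,g\rangle
\ge\E\|Ag\|^2+\sum_{i\notin J}\E\big[\|\nabla g_i\|^2+\lambda\phi''(x_i)g_i^2\big].
\end{equation}
Fix $i\notin J$ and a line with direction $v^i$ on which $r_i\ge\omega\lambda/2$. On this line $g_i$ is a function of $x_i$, with derivative at most $L\|\nabla g_i\|$ in absolute value. Let $a$ minimize $g_i^2$ on $[-\delta,\delta]$. Then $\E[\phi''(x_i)g_i^2|\cL_i]\ge2r_ig_i(a)^2$. Lemma \ref{oned} at the point $a$ yields
\[
\E[g_i^2|\cL_i]\le\frac{8L^2}{r_i^2}\E[\|\nabla g_i\|^2|\cL_i]+2g_i(a)^2
\le\frac C{\lambda^2}\,\E\big[\|\nabla g_i\|^2+\lambda\phi''(x_i)g_i^2\,\big|\,\cL_i\big].
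\]
The event $[i\notin U]$ is $\cL_i$-measurable. Writing $g_U$ for the restriction of $g$ to $U$, we deduce from (\ref{boch}) that
\[
\E(\mathcal Au)^2\ge c\,\E\big[\|Ag\|^2+\lambda^2\|g_{U^c}\|^2\big].
\]
On $\Omega$, (R1) and (R2) give $\|g_U\|\le L\|Ag_U\|\le L\|Ag\|+L^2\alpha^{-1/2}\|g_{U^c}\|$. Consequently
\[
\E\big[1_\Omega\|\nabla u\|^2\big]\le CK\,\E(\mathcal Au)^2 .
\]
Also $\E\|\nabla u\|^2=-\E[(u-\E u)\mathcal Au]$ implies $\E\|\nabla u\|^2\le C_P(\tilde\nu)\E(\mathcal Au)^2$. For $1$-Lipschitz $f$ we split according to $\Omega$ and obtain
\[
|\E[f\mathcal Au]|\le\E\|\nabla u\|\le\Big(\sqrt{CK}+\sqrt{C_P(\tilde\nu)\,\tilde\nu(\Omega^c)}\Big)\big(\E(\mathcal Au)^2\big)^{1/2}.
\]
The functions $\mathcal Au$ are dense among the centered functions of $L^2(\tilde\nu)$, see \cite{CFM,BK}. Hence $\Var f\le2CK+C_P(\tilde\nu)/(2C_0)$. By (F3), $C_P(\tilde\nu)\le4C_0CK$. \qed

\medskip
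We can now state, in the original units, a nonasymptotic counterpart of the two scales of \cite{DOR}.

\begin{theo}\label{osc}
1) Under {\rm(N$_\gamma$)}, $C_P(P_T)\le C\,T\,t_T$.

2) If $|\xi_i^T|\le1-\gamma$, then $\E X_{T,i}^2\le16T^2/\gamma^2$.

3) If $|\E X_{T,i}|\ge t_T$, then $\Var X_{T,i}\ge c\,T\,t_T$.
\end{theo}

\noindent{\bf Proof.} Parts 1) and 2) are Proposition \ref{poinc} and (\ref{small}) for $\nu=\pi$. In 3), Lemma \ref{oned} gives $\lambda K\le|\E x_i|\le2/q_i(0)$, so $D_{ii}\le4/K$. We apply (\ref{CR}) with $a=e_i$, first for $v=e_i$ and then for $v=v^i$:
\[
\Sigma_{ii}\ge\frac1{L^2+4},\qquad\Sigma_{ii}\ge\frac1{4/K+C\alpha\lambda^2}\ge\frac c{\alpha\lambda^2}.
\]
Together these give $\Sigma_{ii}\ge cK$. \qed

\section{Sparse signals and tilted measures}

We follow the field along paths of admissible measures $\nu^\theta\propto e^{\theta f}\nu^0$. Along such a path the mean has derivative $\Cov_{\nu^\theta}(x,f)$. Let $\|v\|_{(k)}$ be the Euclidean norm of the $k$ coordinates of $v$ that are largest in absolute value. By (R1), $\|A^*r\|_{(k)}\le L\|r\|$. Also, for $a>0$ and $0<\beta\le1$,
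\begin{equation}\label{count}
\|v\|_{(k)}\le a\sqrt{\beta k}\quad\Longrightarrow\quad\#\{i:|v_i|>a\}<\beta k .
\end{equation}

\begin{lemma}\label{resp}
Let $\nu$ be as in Proposition \ref{poinc}. Let $f$ be locally Lipschitz, with gradient of at most linear growth, and put $\ell^2=\E\|\nabla f\|^2$. Then $a=\Cov(x,f)$ satisfies $\|a\|\le CK\ell$ and $\|Aa\|\le C\ell$.
\end{lemma}

\noindent{\bf Proof.} We have $\Sigma\le CKI$ and $\Var f\le CK\ell^2$, which gives the first bound. From $A\Sigma A^*\le I$ we get $\|Aa\|\le C\sqrt K\ell$, which is enough if $K\le2$. If $K>2$, then $\lambda^2K\le2/\alpha$. Integration by parts gives
\[
\E\nabla f=\Cov(\nabla V,f)=A^*Aa+sa+\Cov(\eta,f).
\]
Since $sK\le1$ and $\Cov(\eta)\le C\lambda^2I$, we get $\|A^*Aa\|\le C(1+\lambda\sqrt K)\ell\le C\alpha^{-1/2}\ell$. We conclude by (R2). \qed

\begin{prop}\label{verify}
1) There are $c,C$ depending only on $L$ with the following property. Let $y=Ax^0+w$, let $S_0$ be the support of $x^0$, and suppose that
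\begin{equation}\label{sparse}
|S_0|\le ck,\qquad\|w\|\le c\,t_T\sqrt k .
\end{equation}
Then {\rm(N$_{1/2}$)} holds, and $\|\E X_T-x^0\|\le C(t_T\sqrt{|S_0|}+\|w\|)$.

2) For any $y$, if $\#\{i:|\xi_i|>1-2\gamma\}\le(1-2\gamma)k$ and $T\le\gamma^3kt/(2L^2p)$, then {\rm(N$_\gamma$)} holds.
\end{prop}

\noindent{\bf Proof.} 1) We first take $w=0$. For $\theta\in[0,1]$ let $\nu^\theta$ have the potential
\[
\theta\lambda\sum_{i\in S_0}|x_i|+\lambda\sum_{i\notin S_0}|x_i|+\tfrac12\|A(x-x^0)\|^2 .
\]
By (R1) this defines a probability measure, even for $\theta=0$. Write its mean as $x^0+d_\theta$, so that its field is $h^\theta=-A^*Ad_\theta$. The measure $\nu^0$ is symmetric about $x^0$, hence $d_0=0$.

Let $[0,\theta_*]$ be the largest subinterval of $[0,1]$ on which $\|h^\theta\|_{(k)}\le\lambda\sqrt k/4$. On it, (\ref{count}) gives $|J_{1/2}(\nu^\theta)|\le|S_0|+k/4\le k/2$. We apply Lemma \ref{resp} with $f=-\lambda\sum_{i\in S_0}|x_i|$ and integrate in $\theta$:
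\[
\|d_\theta\|\le CK\lambda\sqrt{|S_0|},\qquad\|Ad_\theta\|\le C\lambda\sqrt{|S_0|}.
\]
If $c$ is small, this gives $\|h^{\theta_*}\|_{(k)}\le\lambda\sqrt k/8$. By continuity $\theta_*=1$.

Next we move the data from $Ax^0$ to $Ax^0+w$ along a segment. The mean has derivative $\Sigma A^*w$, and the mean residual $r=y-A\,\E x$ has derivative $(I-A\Sigma A^*)w$. Lemma \ref{dens} gives $\Sigma\ge(A^*A+C\lambda^2I)^{-1}$. With (R2) we obtain
\[
0\le I-A\Sigma A^*\le C\lambda^2(C\lambda^2I+AA^*)^{-1}\le\frac{C'}KI .
\]
In our units (\ref{sparse}) reads $\|w\|\le c\lambda K\sqrt k$. So along the whole segment the field $h=A^*r$ satisfies
\[
\|h\|_{(k)}\le C\big(\lambda\sqrt{|S_0|}+\|w\|/K\big)\le\lambda\sqrt k/4,
\]
and (N$_{1/2}$) holds by (\ref{count}). Lemma \ref{resp} for linear $f$ then gives $\|A\Sigma\|\le C$. Hence the mean moves by at most $C\|w\|$.

2) We use the original units. By \cite[Lemma 2.2]{DOR}, $\|A(x-\hat x)\|^2\le2t(F(x)-m)$. By convexity and integration by parts,
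\[
\E F(X_T)-m\le\E\langle\nabla F(X_T),X_T-\hat x\rangle=pT.
\]
Since $\xi^T-\xi=A^*A(\hat x-\E X_T)/t$, we get $\|\xi^T-\xi\|_{(k)}^2\le2L^2pT/t\le\gamma^3k$. Apply (\ref{count}) with $a=\beta=\gamma$. \qed

\medskip
Let $\bar x$ be the mean of $\pi$. For $s>0$ and $z\in\R^p$ put
\[
\pi_{s,z}(dx)\propto\exp\big(\langle z,x-\bar x\rangle-\tfrac s2\|x-\bar x\|^2\big)\pi(dx).
\]

\begin{prop}\label{tilt}
Assume {\rm(N$_\gamma$)}. There are $C_1\ge1$ and $c_1>0$, depending only on $L,\gamma$, such that with $R=c_1\lambda\sqrt k$,
\[
\Cov(\pi_{s,z})\le C_1KI\qquad\text{for }\|z\|\le R,\quad0<s\le\min\Big(\frac1{2C_1K},\frac{R^2}p\Big).
\]
Moreover $\log\E_\pi e^{\langle z,x-\bar x\rangle}\le C_1K\|z\|^2/2$ for $\|z\|\le R$.
\end{prop}

\noindent{\bf Proof.} Let $C_1\ge1$ exceed the constants of Proposition \ref{poinc} and Lemma \ref{resp} for the parameter $\gamma/2$. The measures $\nu^\theta=\pi_{\theta s,\theta z}$, with $\nu^0=\pi$, form an admissible path with $\nabla f=z-s(x-\bar x)$. If $\bar x+d_\theta$ is the mean of $\nu^\theta$, then
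\[
h^\theta-h^0=-A^*Ad_\theta+\theta(z-sd_\theta).
\]
Let $[0,\theta_*]$ be the largest subinterval of $[0,1]$ on which $\|h^\theta-h^0\|_{(k)}\le(\gamma/2)^{3/2}\lambda\sqrt k$. On it, (N$_\gamma$) and (\ref{count}) give $|J_{\gamma/2}(\nu^\theta)|\le(1-\gamma/2)k$, and so $\Cov(\nu^\theta)\le C_1KI$.

Let $\ell^2$ be the maximum of $\E_{\nu^\theta}\|\nabla f\|^2$ on this interval. Lemma \ref{resp} gives $s\|d_\theta\|\le sC_1K\ell\le\ell/2$ and $\|Ad_\theta\|\le C_1\ell$. Therefore
\[
\ell\le\|z\|+s\sqrt{pC_1K}+\ell/2\le2R+\ell/2 .
\]
Thus $\ell\le4R$, and $\|h^\theta-h^0\|_{(k)}\le(4LC_1+3)R$. For small $c_1$ this is half the threshold or less, so $\theta_*=1$. This proves the first claim.

It means that $\Lambda_s(z)=\log\E_\pi e^{\langle z,x-\bar x\rangle-s\|x-\bar x\|^2/2}$ has Hessian at most $C_1KI$ on the ball of radius $R$. As $s\downarrow0$, both $\Lambda_s(0)$ and $\nabla\Lambda_s(0)$ tend to $0$. Taylor's formula and monotone convergence give the second claim. \qed

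\section{Convergence of the Metropolis--Hastings algorithm}

\subsection{Relaxation time}

Let $\mu_{-i}$ be the law of $x_{-i}$ under $\mu$, and put
\[
\mathcal E(\mu|\nu)=\sum_i\big[\KL(\mu|\nu)-\KL(\mu_{-i}|\nu_{-i})\big].
\]
The following lemma is a special case of the main inequality of \cite{ALZ}. We recall their short argument.

\begin{lemma}\label{alz}
Let $\nu=\pi_{s,z}$ with $0<s\le1$ and $z\in\R^p$. If $d\mu/d\nu$ and $f$ are bounded, then
\[
\KL(\mu|\nu)\le\frac{L^2+1}s\,\mathcal E(\mu|\nu),\qquad\Var_\nu f\le\frac{L^2+1}s\sum_i\E_\nu\Var_\nu(f|x_{-i}).
\]
\end{lemma}

\noindent{\bf Proof.} By approximation we may assume that $d\mu/d\nu$ is continuous and bounded away from $0$. Let $\Phi$ be the increasing triangular (Knothe--Rosenblatt) map from $\mu$ to $\nu\propto e^{-V}$. The densities satisfy $\mu(x)=\nu(\Phi(x))\prod_i\partial_i\Phi_i(x)$. Put $d=\Phi(x)-x$ and $\theta=s/(L^2+1)$. The image $\mu^i$ of $\mu$ under $x\mapsto x+\theta d_ie_i$ has marginal $\mu_{-i}$. Hence $\KL(\mu_{-i}|\nu_{-i})\le\KL(\mu^i|\nu)$, and a change of variables gives
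\[
-\mathcal E(\mu|\nu)\le\sum_i\E_\mu\big[V(x+\theta d_ie_i)-V(x)-\log(1-\theta+\theta\,\partial_i\Phi_i)\big].
\]
Since $\theta Q_{ii}\le s$, $Q\ge sI$ and the absolute value is convex,
\[
\sum_i[V(x+\theta d_ie_i)-V(x)]\le\theta[V(x+d)-V(x)].
\]
By concavity of the logarithm,
\[
-\mathcal E(\mu|\nu)\le\theta\,\E_\mu\Big[V(\Phi)-V-\sum_i\log\partial_i\Phi_i\Big]=-\theta\KL(\mu|\nu).
\]
The variance inequality follows by expanding at $\mu=\nu$. \qed

\medskip
Let $\zeta$ be a standard Gaussian vector independent of $X$, and
\begin{equation}\label{Z}
Z=s(X-\bar x)+\sqrt s\,\zeta .
\end{equation}
If $X$ has law $\pi$, its conditional law given $Z=z$ is $\pi_{s,z}$.

\begin{theo}\label{relax}
Under {\rm(N$_\gamma$)}, $\trel\le Cp\big(1+\frac{pT}{nt}\big)$. If $\|\E X_T\|_\infty\ge t_T$, then $\trel\ge cp\big(1+\frac{pT}{nt}\big)$.
\end{theo}

\noindent{\bf Proof.} Take $s=1$ in (\ref{Z}). As a sum of independent vectors, $Z$ has Poincar\'e constant at most $C_P(\pi)+1$. For bounded $f$, the gradient of $z\mapsto\E[f|Z=z]$ is $\Cov_{\pi_{1,z}}(x,f)$. By (F1) its squared norm is at most $\Var(f|Z=z)$. Hence
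\[
\Var f=\E\Var(f|Z)+\Var\E[f|Z]\le(2+C_P(\pi))\,\E\Var(f|Z).
\]
By Proposition \ref{poinc} and Lemma \ref{alz}, this is at most
\[
CK\sum_i\E\Var(f|X_{-i},Z)\le CK\sum_i\E\Var(f|X_{-i}).
\]
For the lower bound take $f=x_i$, with $i$ as in part 3) of Theorem \ref{osc}. Then $\Var f\ge cK$. The only nonzero conditional variance is $\Var(x_i|x_{-i})\le\|Ae_i\|^{-2}\le L^2$. \qed

\subsection{Mixing time}

Let $G$ be the transition kernel of the algorithm. The spectral gap alone would lose a factor of order $p$ in the mixing time. We avoid this by proving that the entropy contracts, up to an exponentially small error.

\begin{lemma}\label{warm}
Assume {\rm(N$_\gamma$)}. Let $M\ge p$ and let $\mu\le e^M\pi$ be a probability measure. Then, for all $N$,
\[
\KL(\mu G^N|\pi)\le M\exp\Big(-\frac{cN}{p\,(1+M/(\lambda^2k))}\Big)+e^{-4M}.
\]
\end{lemma}

\noindent{\bf Proof.} Put $s=c_2(1+M/(\lambda^2k))^{-1}$. Then $sK\le c_2$ and $R^2/s\ge c_1^2M/c_2$. We choose $c_2$ so small that Proposition \ref{tilt} applies and $R^2/(16s)\ge8M$. Let $\bar\pi$ and $\bar\mu$ be the laws of (\ref{Z}) when $X$ has law $\pi$ and $\mu$. In the second case let $\mu_z$ be the conditional law of $X$ given $Z=z$.

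First, $\bar\pi$ is concentrated on the ball $\mathcal B=[\|z\|\le R]$. For a unit vector $u$ and $a=R/(4s)$, Proposition \ref{tilt} gives
\[
\log\E_{\bar\pi}e^{a\langle u,z\rangle}\le C_1Ks^2a^2/2+sa^2/2\le sa^2 .
\]
So $\bar\pi(\langle u,z\rangle>R/2)\le e^{-R^2/(16s)}$. The sphere has a $\frac12$-net with at most $5^p$ points. Hence $\bar\pi(\mathcal B^c)\le5^pe^{-8M}\le e^{-6M}$.

Second, on $\mathcal B$ the density of $\bar\pi$ satisfies
\[
-\nabla^2\log\bar\pi(z)=s^{-1}I-\Cov(\pi_{s,z})\ge(2s)^{-1}I .
\]
Let $f=d\bar\mu/d\bar\pi$, a smooth function with $0<f\le e^M$. Its mean $f_{\mathcal B}$ under $\bar\pi(\cdot|\mathcal B)$ lies in $[\frac12,2]$. We have
\[
\KL(\bar\mu|\bar\pi)\le\int\big(f\log(f/f_{\mathcal B})-f+f_{\mathcal B}\big)d\bar\pi,
\]
and the integrand is at most $e^{2M}$. We use this bound outside $\mathcal B$, and the logarithmic Sobolev inequality (F1) for $\bar\pi(\cdot|\mathcal B)$ inside. This gives
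\[
\KL(\bar\mu|\bar\pi)\le s\,\E_{\bar\mu}\|\nabla\log f\|^2+e^{-4M}.
\]
The vector $\nabla\log f(z)$ is the difference of the means of $\mu_z$ and $\pi_{s,z}$. By (F1), $s\|\nabla\log f(z)\|^2\le2\KL(\mu_z|\pi_{s,z})$. The chain rule and Lemma \ref{alz} give
\[
\KL(\mu|\pi)=\KL(\bar\mu|\bar\pi)+\E_{\bar\mu}\KL(\mu_z|\pi_{s,z})
\le\frac{3(L^2+1)}s\,\E_{\bar\mu}\mathcal E(\mu_z|\pi_{s,z})+e^{-4M}.
\]
The $i$-th term of $\E_{\bar\mu}\mathcal E(\mu_z|\pi_{s,z})$ is $\KL(\mu|\pi)$ minus the divergence between the two laws of $(X_{-i},Z)$. That divergence is at least $\KL(\mu_{-i}|\pi_{-i})$. So $\E_{\bar\mu}\mathcal E(\mu_z|\pi_{s,z})\le\mathcal E(\mu|\pi)$.

Finally, updating coordinate $i$ turns $\KL(\mu|\pi)$ into $\KL(\mu_{-i}|\pi_{-i})$. By convexity, $\KL(\mu G|\pi)\le\KL(\mu|\pi)-\mathcal E(\mu|\pi)/p$. Therefore
\[
\KL(\mu G|\pi)-e^{-4M}\le\Big(1-\frac s{3(L^2+1)p}\Big)\big(\KL(\mu|\pi)-e^{-4M}\big).
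\]
Since $\mu G\le e^M\pi$, we can iterate, starting from $\KL(\mu|\pi)\le M$. \qed

\begin{lemma}\label{start}
Start from a point $x$ and update along a fixed sequence $i_1,\dots,i_N$ containing every index. The final state has a density at most $(C(1+\lambda))^p\,\pi(\cdot)/\pi(x)$.
\end{lemma}

\noindent{\bf Proof.} At distance $u$ from its minimizer, the potential of a conditional law $\pi(\cdot|x_{-i})$ exceeds its minimum by at most $2\lambda u+L^2u^2/2$. So all conditional densities are at most $C(1+\lambda)$.

Let $x=x^{(0)},\dots,x^{(N)}=x'$ be the path. The $N$ values drawn have the joint density
\[
\prod_{j=1}^N\pi\big(x^{(j)}_{i_j}\big|x^{(j)}_{-i_j}\big)=\frac{\pi(x')}{\pi(x)}\prod_{j=1}^N\pi\big(x^{(j-1)}_{i_j}\big|x^{(j)}_{-i_j}\big).
\]
Of these values, $p$ are the coordinates of $x'$. The others are the values $x^{(j-1)}_{i_j}$ erased at the steps $j$ which are not first visits to an index. On the right we bound each of the $p$ factors of first visits by $C(1+\lambda)$. We then integrate the erased values in increasing order of $j$. The value erased at step $j$ appears in no later factor, so each integral equals $1$. \qed

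\begin{theo}\label{mix}
Assume {\rm(N$_\gamma$)}. For every $x\in\R^p$ and $0<\varepsilon\le1/2$,
\[
\tmix(x,\varepsilon)\le C\,p\Big(1+\frac{TH}{kt}\Big)\log\frac H\varepsilon,
\quad\text{where}\quad
H=\frac{F(x)-m}T+p\log\Big(e+\frac Tt+\frac{kt}{pT}\Big)+\log\frac1\varepsilon .
\]
\end{theo}

\noindent{\bf Proof.} By (\ref{small}) and Proposition \ref{poinc}, $\tr\Sigma\le C(p/\lambda^2+kK)\le C(p/\lambda^2+k)$. The number $-\log\max\pi$ is at most the differential entropy of $\pi$. Comparison with a Gaussian bounds the latter by $\frac p2\log(C\tr\Sigma/p)$. Thus
\[
\log\frac{(C(1+\lambda))^p}{\pi(x)}\le V(x)-\min V+\frac p2\log\Big(C\Big(1+\frac1{\lambda^2}+\frac{\lambda^2k}p\Big)\Big)\le CH .
\]
After $\lceil p\log(2p/\varepsilon)\rceil$ steps every index has been chosen, except with probability at most $\varepsilon/2$. By Lemma \ref{start}, the law of the chain conditioned on this event is at most $e^M\pi$, with $M=CH$ and $C\ge1$. Note that $e^{-4M}\le\varepsilon^2/4$. By Lemma \ref{warm}, a further $Cp(1+H/(\lambda^2k))\log(H/\varepsilon)$ steps bring the divergence below $\varepsilon^2/2$. Pinsker's inequality concludes the proof. \qed

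\section{Proposal, temperature and annealing}

\subsection{Choice of the proposal and of the temperature}

\begin{cor}\label{sharp}
Let $T>0$, and let $y=Ax^0+w$ satisfy (\ref{sparse}). Then (\ref{main}) and the bound of Theorem \ref{mix} hold. If also $x^0\ne0$ and $\|x^0\|_\infty\ge C(t_T\sqrt{|S_0|}+\|w\|)$, then
\[
C_P(P_T)\asymp T\Big(t+\frac{pT}n\Big),\qquad\trel\asymp p\Big(1+\frac{pT}{nt}\Big).
\]
All constants depend only on $L$.
\end{cor}

\noindent{\bf Proof.} Proposition \ref{verify} gives (N$_{1/2}$), and under the additional hypothesis it gives $\|\E X_T\|_\infty\ge t_T$. Apply Theorems \ref{osc}, \ref{relax} and \ref{mix}. \qed

\medskip
For such a signal, the relaxation time is of order $p$ exactly when $T=O(nt/p)$. Changing the one dimensional proposal cannot improve these orders. Indeed, a stationary move $X\to X'$ which changes only coordinate $i$ satisfies $\frac12\E(f(X')-f(X))^2\le2\E\Var(f|X_{-i})$. So every Metropolis--Hastings algorithm which moves one uniformly chosen coordinate has relaxation time at least $\trel/2$.

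As an example, let $|S_0|\le ck$ and $\|w\|\le2\sigma\sqrt n$. The second bound holds with high probability for Gaussian noise of variance $\sigma^2$. Take the usual penalty $t=C\sigma\sqrt{\log(ep/n)}$, with $C$ large. Then (\ref{sparse}) holds at every temperature, in particular for the posterior $T=\sigma^2/t$. If $p/n$ and $\|y\|^2/(n\sigma^2)$ are bounded, Theorem \ref{mix} gives $\tmix(0,1/4)=O(p\log p)$ for this posterior. The total cost is $O(np\log p)$ operations, within a logarithm of the size of $A$.

\subsection{Comparison with simulated annealing}

\begin{cor}\label{cold}
Assume {\rm(N$_\gamma$)} and $T\le kt/p$.

1) If $F(x)-m\le kt$, then $\tmix(x,1/4)\le Cp\log(kt/T)$.

2) If $T\ge e^{-p}kt$, then $\tmix(\hat x,1/4)\le Cp\log p$ for every PLSE $\hat x$.

3) Consider any algorithm which starts from a fixed point and changes, at each step, only one coordinate, chosen independently and uniformly. Whatever its proposals and temperatures, it needs at least $cp\log p$ steps to come within $1/4$ of $P_T$.
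\end{cor}

\noindent{\bf Proof.} In 1) we have $H\le Ckt/T$. In 2) we have in addition $H\le Cp^2$. For 3), the points which share a coordinate with the starting point form a $P_T$-null set. So the distance to $P_T$ is at least the probability that some index has not been chosen, and the coupon collector bound applies. \qed

\medskip
In the situation of 2), no annealing schedule of this kind gains more than a constant factor over the fixed temperature algorithm. Geometric cooling does, however, give approximate samples at all the temperatures of a geometric sequence in a single run.

\begin{cor}\label{anneal}
Assume {\rm(N$_\gamma$)} at each temperature $T_j=2^{-j}kt/p$, $j\ge1$. Let $e^{-p}\le\varepsilon\le1/2$ and $F(x)-m\le kt$. Starting from $x$, run $\lceil Cp\log(pj/\varepsilon)\rceil$ steps at temperature $T_j$, for $j=1,2,\dots$ in turn. Then, for every $j$, the law at the end of stage $j$ is within $\varepsilon$ of $P_{T_j}$.
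\end{cor}

\noindent{\bf Proof.} Convexity gives $F(\frac{x+\hat x}2)-m\le\frac12(F(x)-m)$. Hence $\E e^{(F(X_T)-m)/2T}\le2^p$, and $P_T(F-m>Tu)\le2^pe^{-u/2}$. Put $\varepsilon_j=\varepsilon/(4j^2)$. For $j\ge2$ we have $F-m\le CpjT_j$ outside a set of $P_{T_{j-1}}$-measure $\varepsilon_j$. For $j=1$ this inequality holds at the starting point.

From such a point, Theorem \ref{mix} with accuracy $\varepsilon_j$ has $H\le Cpj$ and $T_jH/(kt)\le Cj2^{-j}\le C$. So stage $j$ adds at most $2\varepsilon_j$ to the error, and $\sum_j2\varepsilon_j<\varepsilon$. \qed

\section{Conclusion}

Under (R1)--(R3) and (N$_\gamma$), which covers sparse signals with moderate noise, the scales $\sqrt T$ and $T$ of \cite{DOR} become the dimension free bounds $\sqrt{T(t+pT/n)}$ and $T$. When one coordinate has a large mean, the coordinatewise algorithm has relaxation time of exact order $p(1+pT/(nt))$. Its mixing time from a PLSE has exact order $p\log p$ for $e^{-p}kt\le T\le kt/p$. At higher temperatures our mixing bound from a PLSE exceeds the relaxation bound by logarithmic factors, which we do not claim to be sharp. The constants are not optimized. Strongly correlated designs and analysis penalties $\|Dx\|_1$ are not covered.

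\end{document}
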